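# Structural Results and Near-Optimal Strategies for Partially Nested Linear Gaussian Systems with Convex Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear system with Gaussian noise, quadratic cost and partially nested information, linear strategies are optimal. In the two-player case, two conditional means of the state form a sufficient statistic. We ask how much of this survives, on a finite horizon, when the cost is a sum of squares of arbitrary norms, each of dimension at most $d$. There are three main results. First, polynomials of degree $k$ in the purified measurements come within a factor $1+O(\ln(2kd)/k)$ of the optimal root-mean-square cost, for every plant, horizon and number of players. This rate is sharp once $d$ exceeds a fixed power of $2k$. Second, for two players and stagewise costs, a continuous statistic may need dimension linear in the horizon to achieve the exact optimum. Yet a two-player LQG controller with suitable weights is always within a factor $O(\ln 2d)$, up to an arbitrarily small additive error. Third, given subgradients and an ellipsoidal approximation of the cost, a randomized algorithm finds $(1+\varepsilon)$-optimal strategies in quasi-polynomial time for fixed $\varepsilon$, and in polynomial time if $d$ is also fixed. An additive guarantee holds for general convex costs of polynomial growth with compact convex input constraints.

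## 1 Introduction

Networked controllers are often judged by peak deviation, fuel use or actuator limits. The exact theory of decentralized control, however, is almost entirely about quadratic costs. In that setting, Lessard and Nayyar [1] found sufficient statistics and an efficient algorithm for the two-player partially nested problem. They also observed that, outside the LQG setting, their argument leads to a belief on a belief, which is an infinite-dimensional object. This leaves two questions.

1. When the cost is convex but not quadratic, what form do optimal or nearly optimal strategies take?
2. Can such strategies be found without work that is exponential in the horizon or in the state dimension?

We answer both questions for linear Gaussian systems with any partially nested information structure. The model is stated in Section 3.

Linear optimality for quadratic costs is due to Radner [2] and Ho and Chu [3]. It extends to static teams with exponential-of-quadratic cost [4]. Without partial nestedness, linear strategies can lose an unbounded factor [5]. Structural results like that of [1] are known for chains [6], multitrees [7], and further partially nested models [8, 9], all with quadratic cost. For a single controller, the conditional mean is sufficient for every stagewise cost [10, 11].

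For other convex costs, the literature follows two main approaches.

1. One restricts the strategies to a finite-dimensional family, such as linear, polynomial or quantized rules [12–16]. The usual guarantees are asymptotic, or are computed afterward for the instance at hand. In two-stage robust optimization, where worst-case ratios are known, affine rules can lose a power of the dimension [17].
2. For a single controller, one uses scenario trees or cutting planes. The standard bounds are exponential in the horizon [18] or in the state dimension [19], respectively.

This paper has three main contributions. In Section 4, we bound the loss from using strategies of degree $k$. For sums of squared norms of dimension at most $d$, the ratio of root-mean-square costs is at most
$$
1+\frac{50\ln (2kd)}{k}.
$$
No stability, smoothness or conditioning assumption is needed. We also show that the statistics of [1] cease to be sufficient but remain so up to a logarithmic factor. In Section 5, we prove a matching lower bound. Thus, for fixed $\varepsilon$ and large $d$, the worst-case degree needed for a ratio $1+\varepsilon$ is of order $\varepsilon^{-1}\ln d$. In Section 6, we turn these bounds into approximation schemes. To our knowledge, no earlier scheme for arbitrary norm costs is subexponential in both the horizon and the dimension, even for one controller.

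The method comes from the geometry of Banach spaces. Pisier [20] proved that projection onto linear functions of a Gaussian vector has norm $O(\ln 2d)$ on square-integrable functions with values in a $d$-dimensional normed space. Bourgain [21] showed that this order is attained. For $k=1$, our upper bound is Pisier's inequality together with the observation that this projection respects partially nested information. For general $k$, we adapt his use of polynomial inequalities along a semigroup; see also [22]. Our lower bound follows Bourgain's idea of using a bounded function whose low-degree part is large. Smoothing followed by truncation is also a standard device in learning theory [23].

## 2 Notation

Subscripts denote time, superscripts denote players, and $x_{0:T}=(x_0,\dots,x_T)$. All system matrices may vary with time. The Euclidean norm is $|\cdot|$, and $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. We set $\operatorname{sgn}0=0$. Constants in $O(\cdot)$ are absolute.

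Let $\xi\sim\mathcal N(0,I_N)$. The orthonormal Hermite polynomials in one variable are $h_0,h_1,\dots$. Every square-integrable vector function of $\xi$ has an orthogonal expansion $f=\sum_{j\ge0}f^{[j]}$, where $f^{[j]}$ collects the products of Hermite polynomials of total degree $j$. For $|\rho|\le1$, the Ornstein–Uhlenbeck operator is
$$
P_\rho f(\xi)=\mathbb E\big[f(\rho\xi+\sqrt{1-\rho^2}\,\xi')\,\big|\,\xi\big]=\sum_{j\ge0}\rho^jf^{[j]}(\xi), \tag{1}
$$
where $\xi'$ is an independent copy of $\xi$.

We use two standard inequalities for scalar functions of $\xi$ [23, 24]. The Poincaré inequality states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Hypercontractivity gives $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ for polynomials of degree at most $k$. By Minkowski's inequality, it follows that
$$
\mathbb E\,q(f)^2\le9^k\,(\mathbb E\,q(f))^2 \tag{2}
$$
for every vector polynomial $f$ of degree at most $k$ and every positive semidefinite quadratic form $q$.

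## 3 Problem statement

Consider the system
$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad 0\le t<T. \tag{3}
$$
The vectors $x_0,(w_0,v_0),\dots,(w_{T-1},v_{T-1})$ are independent, centered and Gaussian. We write them as linear functions of $\xi\sim\mathcal N(0,I_N)$. The trajectory $\zeta=(x_{0:T},u_{0:T-1})$ then has the form
$$
\zeta=F\xi+Gu,\qquad u=u_{0:T-1}. \tag{4}
$$
Let $\nu\ge2$ be the total dimension of $(\xi,\zeta,y_{0:T-1})$.

The input is divided among several players. A decision $\alpha=(i,t)$ is the action $u_\alpha=u_t^i$ of Player $i$ at time $t$. It is a measurable function of a specified set $I_\alpha$ of components of $(y_{0:t-1},u_{0:t-1})$. By (3),
$$
I_\alpha=Y_\alpha\xi+\sum_\beta D_{\alpha\beta}u_\beta,
$$
where the sum runs over earlier decisions. Throughout, the information is **partially nested**: $D_{\alpha\beta}\ne0$ implies $I_\beta\subseteq I_\alpha$. We call $Y_\alpha\xi$ the *purified measurements* of decision $\alpha$.

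The **two-player model** of [1] is a special case. There, $A_t,B_t,C_t$ are $2\times2$ block lower triangular. Player 1 knows $I_t^1=(y^1_{0:t-1},u^1_{0:t-1})$, and Player 2 knows $I_t^2=(y_{0:t-1},u_{0:t-1})$.

Strategies are required to produce square-integrable inputs. The cost is $J(u)=\mathbb E\,c(\zeta)$, and its infimum is $J^\star$.

> **Problem 1 (Norm cost).** Minimize $J$ when
> $$c(\zeta)=\sum_l\|E_l\zeta\|_l^2 .$$
> The sum is finite, each $E_l$ is a matrix with at most $d$ rows, and each $\|\cdot\|_l$ is an arbitrary norm.

Every even convex function that is homogeneous of degree two has this form with $d\le\nu$. Examples are the squared peak $\max_t\|x_t\|_\infty^2$ and the squared fuel use $(\sum_t\|u_t\|_1)^2$. The cost is *stagewise* if each $E_l\zeta$ depends only on a single pair $(x_t,u_t)$ or on $x_T$. In that case $d$ need not grow with the horizon.

> **Problem 2 (Convex cost with input constraints).** Let $c$ be a convex function of at most polynomial growth. Minimize $J$ subject to $u\in\mathcal U=\prod_\alpha\mathcal U_\alpha$ almost surely, where each $\mathcal U_\alpha$ is nonempty, compact and convex.

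Both problems have a static form.

**Lemma 3** (Ho and Chu [3]). *The random inputs generated by strategies are exactly those for which each $u_\alpha$ is a measurable function of $Y_\alpha\xi$.*

Indeed, the player making decision $\alpha$ can recompute every $u_\beta$ with $D_{\alpha\beta}\neq0$. By induction on time, $I_\alpha$ and $Y_\alpha\xi$ therefore determine each other.

From now on, we identify a strategy with the function $u(\xi)$. It has **degree $k$** if each $u_\alpha$ is a polynomial of degree at most $k$ in $Y_\alpha\xi$. Degree-one strategies with no constant term are the usual linear strategies.

## 4 Structural results

We first show that the exact optimum has no small sufficient statistic. We then describe strategies that are nearly optimal.

### 4.1 Failure of exact separation

**Theorem 4.** *For every $T\ge3$, there is a two-player instance of Problem 1, with stagewise cost, four states and $d=3$, that has the following property. Suppose an optimal strategy satisfies*
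$$
u^1_{T-1}=\gamma\big(\phi(y^1_{0:T-3}),\,y^1_{T-2}\big),
$$
*where $\gamma$ and $\phi:\mathbb R^{T-2}\to\mathbb R^r$ are continuous. Then $r\ge T-2$.*

**Proof.** Let $\theta,a_0,a_1,\dots$ be independent standard Gaussians, and let $a_{-1}=0$. The states are
$$
x_t^1=(\theta,a_t,a_{t-1}),\qquad x^2_{t+1}=x^2_t+u^2_t,\qquad x_0^2=0.
$$
Player 2 measures $y^2_t=\theta$. Player 1 measures $y_t^1=a_t$ for $t\le T-3$, and $y_t^1=\theta$ afterward. The cost is
$$
\sum_{t=0}^{T-2}\big(|u_t^2|+|u_t^2-a_{t-1}|+|u_t^2-\theta|\big)^2+\big(u^1_{T-1}-x^2_{T-1}\big)^2,
$$
plus the squares of the remaining inputs.

The $t$-th summand has the unique minimizer $u_t^2=\operatorname{median}(0,a_{t-1},\theta)$, which Player 2 can implement. At time $T-1$, Player 1 knows $\theta$ and $a_{0:T-3}$, so it can make the last term vanish. All terms can therefore be minimized pointwise at once. Hence every optimal strategy satisfies
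$$
u^1_{T-1}=\sum_{t=0}^{T-3}\operatorname{median}(0,a_t,\theta)\qquad\text{almost surely}. \tag{5}
$$

By continuity, $\gamma(\phi(a),\theta)$ equals the right side of (5) everywhere. Consider the open set $0<a_0<\dots<a_{T-3}$. There, the right side is a function of $\theta>0$ whose kinks are exactly the $a_t$. Thus $\phi$ is injective on an open subset of $\mathbb R^{T-2}$. Invariance of domain gives $r\ge T-2$. ∎

In this example, Player 2 knows $\theta$ and $x^2$. Until Player 1 learns $\theta$, its belief about these quantities is carried by the graph of a function like (5). So the belief on a belief discussed in [1] is needed even with linear dynamics, Gaussian noise and convex cost.

### 4.2 Polynomial strategies

The positive results rest on the fact that one smoothing operator respects all the information constraints and all convex costs.

**Lemma 5.** *Let $u$ be a strategy and let $|\rho|\le1$.*

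1. *$P_\rho u$ is a strategy, and $u^{[j]}$ is a strategy of degree $j$.*
2. *For every convex $c$ and square-integrable $f$, we have $\mathbb E\,c(P_\rho f)\le\mathbb E\,c(f)$.*

**Proof.** By (1), $P_\rho$ and the maps $f\mapsto f^{[j]}$ do not depend on the choice of orthonormal coordinates. For a given $\alpha$, choose coordinates in which $Y_\alpha\xi$ is equivalent to an initial segment of $\xi$. The Hermite expansion of $u_\alpha$ involves only that segment, which proves part 1. Part 2 is Jensen's inequality, since $\rho\xi+\sqrt{1-\rho^2}\,\xi'$ has the law of $\xi$. ∎

**Theorem 6.** *Consider Problem 1. For every strategy $u$ and integer $k\ge1$, there is a strategy $u'$ of degree $k$, odd in $\xi$, such that*
$$
\sqrt{J(u')}\le\Big(1+\frac{50\ln(2kd)}{k}\Big)\sqrt{J(u)}.
$$

**Proof.** The quantity $\|f\|_c=(\mathbb E\,c(f))^{1/2}$ is a seminorm on square-integrable functions. Replacing $u$ by $(u(\xi)-u(-\xi))/2$ replaces its trajectory $\zeta$ by the odd part of $\zeta$. This does not increase $\|\zeta\|_c$, so we assume $u$ is odd.

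For $0<\rho\le1$, define
$$
u'=\sum_{j\le k}\rho^{j-1}u^{[j]}. \tag{6}
$$
By Lemma 5, this is a strategy of degree $k$. The term $F\xi$ in (4) is linear, and the weight on degree one in (6) equals $1$. The trajectory of $u'$ is therefore
$$
\zeta'=\sum_{j\le k}\rho^{j-1}\zeta^{[j]}.
$$

John's theorem says that a norm in dimension at most $d$ lies between a Euclidean norm and $\sqrt d$ times that norm. Applying it to each term of the cost gives a quadratic form $q$ with $q\le c\le dq$. The Hermite components are orthogonal for $\mathbb E\,q$. Hence, for every integer $D\geq 0$ and every $|\tau|\le1$,
$$
\Big\|\sum_{j>D}\tau^j\zeta^{[j]}\Big\|_c\le\sqrt d\,|\tau|^{D+1}\|\zeta\|_c .
$$
Together with Lemma 5, this gives
$$
\Big\|\sum_{j\le D}\tau^j\zeta^{[j]}\Big\|_c\le\big(1+\sqrt d\,|\tau|^{D+1}\big)\|\zeta\|_c. \tag{7}
$$
Put $L=\ln(2k\sqrt d)$. There are two cases.

*Case $L\le k$.* Take $\rho=e^{-L/k}$. Apply (7) with $D=k$ and $\tau=\rho$ to obtain
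$$
\|\zeta'\|_c\le\Big(e^{L/k}+\frac1{2k}\Big)\|\zeta\|_c\le\Big(1+\frac{3L}k\Big)\|\zeta\|_c .
$$

*Case $L>k$.* Let $D=\max\{k,\lceil\log_2\sqrt d\,\rceil\}$, so that $D\le L/\ln2$. Define
$$
p(\tau)=\sum_{j\le D}(\tau/2)^j\zeta^{[j]}.
$$
By (7), $\|p(\tau)\|_c\le2\|\zeta\|_c$ on $[-1,1]$.

Bernstein's growth lemma states that a scalar polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, is bounded by $(r+\sqrt{1+r^2})^D$ on the complex disc of radius $r$. This bound is at most $e^{Dr}$. By Cauchy's estimate, the $j$-th coefficient is at most $e^{Dr}r^{-j}$ in modulus.

By the Hahn–Banach theorem, there is a linear functional $\ell$ with $|\ell|\le\|\cdot\|_c$ and $\ell(\zeta^{[j]})=\|\zeta^{[j]}\|_c$. Applying the coefficient bound to $\ell(p(\tau))$ gives
$$
2^{-j}\|\zeta^{[j]}\|_c\le2e^{Dr}r^{-j}\|\zeta\|_c\qquad(j\le D).
$$
Take $\rho=k/(8D)$ and $r=4\rho$. Then
$$
\sum_{k<j\le D}\rho^j\|\zeta^{[j]}\|_c\le2e^{k/2}\sum_{j>k}2^{-j}\|\zeta\|_c\le2\|\zeta\|_c .
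$$
Since $\rho\zeta'=p(2\rho)-\sum_{k<j\le D}\rho^j\zeta^{[j]}$, we conclude that
$$
\|\zeta'\|_c\le\frac4\rho\|\zeta\|_c=\frac{32D}k\|\zeta\|_c\le\frac{47L}k\|\zeta\|_c .
$$
In both cases the claim follows from $L\le\ln(2kd)$. ∎

In particular, for $0<\varepsilon\le1$, degree $O(\varepsilon^{-1}\ln(2d/\varepsilon))$ suffices for a ratio $1+\varepsilon$.

### 4.3 Structural result for two players

A linear strategy may still use the whole history. For stagewise costs, we now reduce it to the two estimates used in [1]. The argument is a form of weight selection for multicriterion LQG design [25].

**Theorem 7.** *Consider Problem 1 for the two-player model with stagewise cost. For every $\eta>0$, there are positive definite stagewise quadratic weights whose optimal two-player LQG strategy $u$ satisfies*
$$
\sqrt{J(u)}\le(1+50\ln2d)\sqrt{J^\star}+\eta .
$$
*With $\hat z_t=\mathbb E(x_t\mid I_t^1)$ and $z_t=\mathbb E(x_t\mid I_t^2)$, this strategy has the form*
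$$
u_t^1=K_t^{1}\hat z_t,\qquad u_t^2=K_t^{2}\hat z_t+K_t^{3}z_t. \tag{8}
$$

**Proof.** By Theorem 6 with $k=1$, some linear strategy $u^\circ$ satisfies the bound with $\eta/2$ in place of $\eta$. For a linear strategy $u$, let $\Sigma_t(u)$ be the covariance of $(x_t,u_t)$ for $t<T$, and of $x_T$ for $t=T$. For $\tau>0$, set
$$
\Psi(u)=\sum_{t=0}^T\operatorname{tr}\exp\Big(\frac{\Sigma_t(u)-\Sigma_t(u^\circ)}\tau\Big).
$$
Linear strategies form a finite-dimensional space, and $\Psi(u)\to\infty$ as $\|u\|_2\to\infty$. So $\Psi$ has a minimizer $u^\tau$. From $\Psi(u^\tau)\le\Psi(u^\circ)\le\nu$, we get
$$
\Sigma_t(u^\tau)\preceq\Sigma_t(u^\circ)+(\tau\ln\nu)I .
$$
The mean of a convex function of a centered Gaussian vector is monotone in the covariance, by Jensen's inequality. For our costs, it is also continuous in the covariance. Therefore $\limsup_{\tau\to0}J(u^\tau)\le J(u^\circ)$, and $u^\tau$ satisfies the required bound for small $\tau$.

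Define
$$
M_t=\exp\big((\Sigma_t(u^\tau)-\Sigma_t(u^\circ))/\tau\big)\succ0.
$$
The derivative of $\operatorname{tr}e^X$ in the direction $X'$ is $\operatorname{tr}(e^XX')$. Stationarity of $\Psi$ thus says that $u^\tau$ is stationary, among linear strategies, for the strictly convex quadratic cost $\sum_t\operatorname{tr}(M_t\Sigma_t(u))$. Linear strategies are optimal for this cost [3], so $u^\tau$ is its unique optimal strategy. Theorem 8 of [1] states that the optimal two-player LQG strategy has the form (8). ∎

When the measurement noise is nonsingular, Theorems 10 and 12 of [1] give the filters and gains for these weights. For comparison, taking the weights directly from John's theorem guarantees only a factor $\sqrt d$.

### 4.4 Extension to general convex costs

The proof of Theorem 6 used homogeneity to rescale the smoothed strategy. For Problem 2, we use convexity in the noise level instead.

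Let $J^\star(\sigma)$ be the optimal cost when all primitive random variables are multiplied by $\sigma>0$. Thus $J^\star(1)=J^\star$. Choose $R$ so that $|u|\le R$ on $\mathcal U$. Let $\lambda(\xi)$ bound the Euclidean norms of the subgradients of $u\mapsto c(F\xi+Gu)$ on $\mathcal U$, and let $\Lambda\ge(\mathbb E\lambda^4)^{1/4}$. Polynomial growth of $c$ allows a finite $\Lambda$.

Write $\operatorname{sat}$ for Euclidean projection onto $\mathcal U$. It acts on each decision separately, so it maps strategies to feasible strategies.

**Theorem 8.** *Consider Problem 2. For every $0<\varepsilon\le1$ and $k\ge1$, there is a strategy $\bar p$ of degree $k$ such that*
$$
J(\operatorname{sat}\bar p)\le J^\star+\varepsilon\big(J^\star(2)-J^\star\big)+\Lambda R\,(1+\varepsilon)^{-k}.
$$

**Proof.** Scaling the noise does not change the set of strategies in Lemma 3. The feasible set is weakly compact in $L^2$, and the cost is convex and continuous on it. So optimal strategies $u^{(1)}$ and $u^{(2)}$ exist for $\sigma=1$ and $\sigma=2$.

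Put $u=(1-\varepsilon)u^{(1)}+\varepsilon u^{(2)}$, $\rho=1/(1+\varepsilon)$, and $\bar u=P_\rho u$. By Lemma 5 and (1), $\bar u$ is a strategy with values in $\mathcal U$. Its trajectory is
$$
F\xi+G\bar u=P_\rho\big((1+\varepsilon)F\xi+Gu\big).
$$
Lemma 5 and convexity give
$$
J(\bar u)\le(1-\varepsilon)J^\star+\varepsilon J^\star(2). \tag{9}
$$
Let $\bar p=\sum_{j\le k}\rho^ju^{[j]}$. By orthogonality,
$$
\|\bar p\|_2\le R,\qquad\|\bar p-\bar u\|_2\le\rho^kR. \tag{10}
$$
The map $\operatorname{sat}$ is nonexpansive and fixes $\bar u$. Hence
$$
J(\operatorname{sat}\bar p)-J(\bar u)\le\mathbb E\big[\lambda\,|\bar p-\bar u|\big]\le\Lambda R\rho^k .
$$
Combining this with (9) proves the theorem. ∎

The first error term is a fraction $\varepsilon$ of the cost of doubling the noise. The degree needed to control the second term depends only logarithmically on $\Lambda R$.

## 5 Matching lower bound

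The rate in Theorem 6 cannot be improved for large $d$, even for a single decision.

**Theorem 9.** *There are absolute constants $c_0,C_0>0$ with the following property. Whenever $k\ge1$ and $d\ge(2k)^{C_0}$, some instance of Problem 1 has $J^\star>0$ and satisfies*
$$
\sqrt{J(u)}\ge\Big(1+c_0\frac{\ln d}k\Big)\sqrt{J^\star}
$$
*for every strategy $u$ of degree $k$. The instance has one fully informed decision and a stagewise cost.*

The instance is $x_1=x_0=y_0=\xi$, with one input $u=u_1$ and cost $\|(\xi,u)\|^2$. We first construct a scalar polynomial that agrees with $\rho$ to order $k$ at zero but is uniformly small. We then turn it into a norm.

**Lemma 10.** *For all integers $k,r\ge1$, there is an odd polynomial*
$$
\Phi(\rho)=\rho+\sum_{j>k}a_j\rho^j
$$
*of degree at most $8k+r$, whose coefficients have absolute sum at most $9^r$, such that*
$$
\max_{[-1,1]}|\Phi|\le\Big(1+\frac r{18k}\Big)^{-1}.
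$$

**Proof.** *Case $r\le k$.* Put $m=\lceil k/r\rceil\le2k/r$ and $x=\rho^{2m}$. Define
$$
\Phi(\rho)=\rho\sum_{i<r}\binom{2r-1}ix^i(1-x)^{2r-1-i}.
$$
The sum equals $1+O(x^r)$ near zero, so $\Phi$ has the required form. Its degree is at most $8k$, and its coefficient sum is at most $3^{2r-1}$.

For $|\rho|\le1$, the sum is a binomial probability, and it is at most $1/2$ when $x\ge1/2$. Therefore $|\Phi|\le2^{-1/(2m)}$ on $[-1,1]$. Finally, $2^{1/(2m)}\ge1+r/(6k)$.

*Case $k<r<3k$.* Use the polynomial just constructed for $r=k$. It is bounded by $6/7$.

*Case $r\ge3k$.* Let $m\ge3$ be the largest odd integer not exceeding $r/k$. Let $S(\rho)=\sin(m\arcsin\rho)$. Up to sign, this is the Chebyshev polynomial of degree $m$. Its coefficient sum is at most $(1+\sqrt2)^m$.

Near zero, the inverse of $S$ is
$$
\sin(m^{-1}\arcsin y)=\sum_{j\text{ odd}}b_jy^j,\qquad b_1=\frac1m,\qquad b_{j+2}=\frac{j^2-m^{-2}}{(j+1)(j+2)}\,b_j .
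$$
The $b_j$ are positive. Letting $y\uparrow1$ shows that they sum to $\sin(\pi/(2m))$.

Set $\Phi=\sum_{j\le k}b_jS^j$. Then $\Phi(\rho)-\rho$ vanishes to order at least $k+1$ at zero. The degree of $\Phi$ is at most $mk\le r$, and its coefficient sum is at most $3^r$. On $[-1,1]$, we have $|\Phi|\le\pi/(2m)$. Since $m\ge3$ and $r/k<5m/3$, we have $2m/\pi\ge1+r/(18k)$. ∎

**Lemma 11.** *Let $\Phi(\rho)=\rho+\sum_{k<j\le D}a_j\rho^j$ be odd, with $D\geq 1$. Suppose its coefficients have absolute sum at most $\Theta$, and $|\Phi|\le s$ on $[-1,1]$. For every $0<\delta<1$, there is a norm on $\mathbb R^N\times\mathbb R^M$, with $N+M=O((D^2\Theta/\delta)^6)$, for which the cost $J(u)=\mathbb E\|(\xi,u)\|^2$ satisfies*
$$
0<J^\star\le N,\qquad \sqrt{J(u)}\ge\frac{1-\delta}{s+\delta}\sqrt N\quad\text{for every }u\text{ of degree }k.
$$

**Proof.** For a nonzero vector $g$, write $\hat g=g/|g|$.

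*Step 1: the norm.* Let $g_1,\dots,g_M\in\mathbb R^N$ be pairwise nonparallel vectors, to be chosen later. For a unit vector $\eta$, put
$$
\varphi(\eta)=\big(\eta,\ \operatorname{sgn}\langle g_1,\eta\rangle,\dots,\operatorname{sgn}\langle g_M,\eta\rangle\big).
$$
Let the unit ball be the closed convex hull of these points. It is bounded and symmetric.

The coordinates of $\varphi$ are linearly independent functions, because the sign functions jump across distinct hyperplanes. So the ball has nonempty interior and defines a norm. In particular, $J^\star>0$. The strategy defined by $(\xi,u)=|\xi|\varphi(\hat\xi)$ shows that $J^\star\le\mathbb E|\xi|^2=N$.

*Step 2: a dual certificate.* Let $\sigma_j=\mathbb E[h_j(X)\operatorname{sgn}X]$ for a standard Gaussian $X$. For odd $j$, integration by parts gives
$$
\sigma_j^2=\frac{2\,h_{j-1}(0)^2}{\pi j}=\frac2{\pi j}\binom{j-1}{(j-1)/2}2^{-(j-1)}\ge\frac2{\pi j^2}.
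$$
Define $\psi=\sum_j(a_j/\sigma_j)h_j$, where the sum runs over odd $j$ with $k<j\le D$. Then $\|\psi\|_2\le b:=2D\Theta$.

For unit vectors $a,\eta$ and $g\sim\mathcal N(0,I_N)$, formula (1) gives
$$
\langle a,\eta\rangle+\mathbb E\big[\psi(\langle g,a\rangle)\operatorname{sgn}\langle g,\eta\rangle\big]=\Phi(\langle a,\eta\rangle). \tag{11}
$$
Consider the random vector
$$
\mu(\xi)=\Big(\hat\xi,\ \tfrac1M\psi(\langle\hat g_1,\xi\rangle),\dots,\tfrac1M\psi(\langle\hat g_M,\xi\rangle)\Big).
$$
Its last $M$ coordinates are orthogonal to all polynomials of degree at most $k$ in $\xi$. Let $\|\cdot\|_*$ denote the dual norm. For every $u$ of degree $k$,
$$
\sqrt{N-1}\le\mathbb E|\xi|=\mathbb E\langle\mu,(\xi,u)\rangle\le\big(\mathbb E\|\mu\|_*^2\big)^{1/2}\sqrt{J(u)}. \tag{12}
$$
The first inequality follows from $\operatorname{Var}|\xi|\le1$.

*Step 3: the dual norm.* Draw the $g_l$ independently from $\mathcal N(0,I_N)$, independently of $\xi$. Put $X_l=\langle\hat g_l,\xi\rangle$ and $X_l'=\langle g_l,\hat\xi\rangle$. Both are standard Gaussian.

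Since $\|\mu\|_*=\sup_\eta|\langle\mu,\varphi(\eta)\rangle|$, identity (11) gives $\|\mu\|_*\le s+e_1+e_2$, where
$$
e_1=\frac1M\sum_l|\psi(X_l)-\psi(X_l')|,
$$
$$
e_2=\sup_\eta\Big|\frac1M\sum_l\psi(X_l')\operatorname{sgn}\langle g_l,\eta\rangle-\mathbb E\big[\psi(X_1')\operatorname{sgn}\langle g_1,\eta\rangle\,\big|\,\xi\big]\Big|.
$$

To bound $e_1$, put $t=\langle\hat g_1,\hat\xi\rangle$. Then $X_1=t|\xi|$ and $X_1'=t|g_1|$, and the variables $t,|\xi|,|g_1|$ are independent. Apply the Poincaré inequality to $x\mapsto\psi(t|x|)$ for each fixed $t$. This gives
$$
\mathbb E\big(\psi(X_1)-\psi(X_1')\big)^2\le2\,\mathbb E\big[t^2\psi'(X_1)^2\big]=2\,\mathbb E\frac{X_1^2\psi'(X_1)^2}{|\xi|^2}.
$$
The variable $|\xi|^2-X_1^2$ is independent of $X_1$ and is chi-squared with $N-1$ degrees of freedom. Its reciprocal has mean $1/(N-3)$. Also, $xh_j'=jh_j+\sqrt{j(j-1)}\,h_{j-2}$, so $\|x\psi'\|_2\le2Db$. Hence
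$$
\|e_1\|_2\le Db\sqrt{8/(N-3)}.
$$

To bound $e_2$, condition on $\xi$ and symmetrize [24]. With independent fair signs $\epsilon_l$,
$$
\|e_2\|_2\le2\,\Big\|\sup_\eta\Big|\frac1M\sum_l\epsilon_l\,\psi(X'_l)\operatorname{sgn}\langle g_l,\eta\rangle\Big|\Big\|_2 .
$$
An arrangement of $M$ hyperplanes in $\mathbb R^N$ has at most $\sum_{i\le N}2^i\binom Mi\le(2M+1)^N$ sign patterns. Given $\xi$ and the $g_l$, the supremum is therefore over at most that many sums. Each sum is sub-Gaussian with variance parameter $M^{-2}\sum_l\psi(X'_l)^2$, whose mean is at most $b^2/M$. The sub-Gaussian maximal inequality yields
$$
\|e_2\|_2=O\Big(b\sqrt{N\ln(2M+1)/M}\Big).
$$

*Step 4: the parameters.* Take $N=3+\lceil32D^2b^2/\delta^2\rceil$, and take $M$ to be a sufficiently large absolute multiple of $N^3$. Both errors are then at most $\delta/2$.

Hence some pairwise nonparallel realization of the $g_l$ satisfies $(\mathbb E\|\mu\|_*^2)^{1/2}\le s+\delta$. Since $\sqrt{N-1}\ge(1-\delta)\sqrt N$, the claim follows from (12). ∎

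**Proof of Theorem 9.** Take $\Phi$ from Lemma 10, and put $\beta=r/(18k)$. Apply Lemma 11 with
$$
s=\frac1{1+\beta},\qquad\delta=\frac\beta{(1+\beta)(4+\beta)}.
$$
The resulting ratio is at least
$$
\frac{1-\delta}{s+\delta}=1+\frac\beta2=1+\frac r{36k}.
$$
We have $D\le8k+r$, $\Theta\le9^r$ and $1/\delta\le72k+5+r$. So $N+M\le(2^rk)^{C_1}$ for an absolute constant $C_1$.

Set $C_0=2C_1$ and $r=\lfloor(\log_2d)/C_0\rfloor$. The hypothesis $d\ge(2k)^{C_0}$ gives $r\ge1$ and $N+M\le d$. Since $r\ge(\log_2d)/(2C_0)$, the theorem follows. ∎

LQG controllers are linear. The case $k=1$ therefore shows that no choice of weights can remove the logarithm from Theorem 7.

## 6 Efficient computation

Strategies of degree $k$ form a vector space of dimension $P\le\nu(\nu+1)^k$, and $J$ is convex on this space. We now show that stochastic subgradient steps suffice to optimize over it.

We count real arithmetic operations, Gaussian samples, evaluations of a subgradient of $c$, and projections onto $\mathcal U$. For Problem 1, we assume that a quadratic form $q$ is given with $q\le c\le\Delta q$, where $\Delta=2d^2$. Such a form is obtained by ellipsoidal rounding of each unit ball [26, §4.6]. For Problem 2, we assume that $\Lambda$ and $R$ are given.

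**Theorem 12.** *Let $0<\varepsilon\le1$. There are randomized algorithms with the following guarantees, where the cost is averaged over the randomness of the algorithm.*

1. *For Problem 1, the algorithm returns a polynomial strategy of cost at most $(1+\varepsilon)J^\star$. It uses*
$$\nu^{\,O(\varepsilon^{-1}\ln(2d/\varepsilon))}$$
*operations.*
2. *For Problem 2 and $0<\delta\le\Lambda R$, the algorithm returns a saturated polynomial strategy of cost at most $J^\star+\varepsilon(J^\star(2)-J^\star)+\delta$. It uses*
$$\nu^{\,O(\varepsilon^{-1}\ln(2\Lambda R/\delta))}$$
*operations.*

**Proof.** Both parts use the same iteration on a Euclidean ball of radius $R_0$ about the origin. Start at $p_1=0$. Given a random vector $\gamma_s$ with $\mathbb E|\gamma_s|^2\le V^2$, let $p_{s+1}$ be the projection onto the ball of
$$
p_s-\frac{R_0}{V\sqrt n}\,\gamma_s .
$$
For any fixed $p$ in the ball, expanding $|p_{s+1}-p|^2$ and summing gives
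$$
\frac1n\sum_{s=1}^n\mathbb E\langle\gamma_s,p_s-p\rangle\le\frac{R_0V}{\sqrt n}. \tag{13}
$$
The algorithm returns the strategy given by a uniformly random iterate. Orthonormal bases of the spaces below can be computed from Hermite coefficients in $\nu^{O(k)}$ operations.

*Part 1.* By Theorem 6, we may choose $k=O(\varepsilon^{-1}\ln(2d/\varepsilon))$ so that the optimal cost at degree $k$ is at most $(1+\varepsilon/2)J^\star$.

Compute by least squares a linear strategy that minimizes $\mathbb E\,q(\zeta)$, and call its trajectory $\zeta^\circ$. By orthogonality of the Hermite components, it minimizes $\mathbb E\,q(\zeta)$ over all strategies. If the minimum is zero, this strategy is optimal for $c$. Otherwise, scale $c$ and $q$ so that $\mathbb E\,q(\zeta^\circ)=1$. Then $1\le J^\star\le\mathbb E\,c(\zeta^\circ)\le\Delta$.

Trajectories of degree $k$ have the form $\zeta^\circ+p$, where $p=Gu$ for a strategy $u$ of degree $k$. Give the space of such $p$ the squared norm $\mathbb E\,q(p)$, and factor out its null space. Optimality of $\zeta^\circ$ implies
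$$
\mathbb E\,q(\zeta^\circ+p)=1+\mathbb E\,q(p).
$$
So a minimizer of $J$ at degree $k$ lies in the ball of radius $R_0=\sqrt\Delta$.

Let $(e_j)$ be an orthonormal basis of this space. At step $s$, draw a fresh $\xi$, and take a subgradient $g$ of $c$ at $\zeta=\zeta^\circ(\xi)+p_s(\xi)$. Set
$$
\gamma_s=\sum_j\langle g,e_j(\xi)\rangle\,e_j .
$$
Its conditional mean is a subgradient of the cost at $p_s$. Since $\sqrt c$ is a seminorm,
$$
\langle g,e\rangle^2\le4c(\zeta)c(e)\le4\Delta^2q(\zeta)q(e).
$$
By the Cauchy–Schwarz inequality and (2), we may take $V^2=4\Delta^2(1+\Delta)9^kP$.

By (13), $n=\lceil4\Delta V^2/\varepsilon^2\rceil$ steps bring the expected cost within $\varepsilon/2\le\varepsilon J^\star/2$ of the optimum at degree $k$. The operation count follows.

*Part 2.* Take $k=\lceil2\varepsilon^{-1}\ln(4\Lambda R/\delta)\rceil$. Let $\rho$, $\bar u$ and $\bar p$ be as in the proof of Theorem 8. Work in the space of strategies of degree $k$, with norm $\|\cdot\|_2$, orthonormal basis $(e_j)$ and radius $R_0=R$. We handle saturation with a device of Cutkosky and Orabona [27].

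At step $s$, draw a fresh $\xi$. Let $g$ be a subgradient of $u\mapsto c(F\xi+Gu)$ at $a=\operatorname{sat}p_s(\xi)$. Let $m$ be the unit vector along $p_s(\xi)-a$, or zero if the two points coincide. Put
$$
\tilde g=g+|g|\,m,\qquad\gamma_s=\sum_j\langle\tilde g,e_j(\xi)\rangle\,e_j .
$$
Since $|\tilde g|\le2\lambda(\xi)$, inequality (2) allows $V^2=4\Lambda^23^kP$.

For every $w\in\mathcal U$, the projection property gives $\langle m,p_s(\xi)-w\rangle\ge|p_s(\xi)-a|$. Therefore
$$
c(F\xi+Ga)-c(F\xi+Gw)\le\langle g,a-w\rangle\le\langle\tilde g,p_s(\xi)-w\rangle .
$$
Set $w=\bar u(\xi)$, take expectations, and use (10). This yields
$$
\mathbb E\,J(\operatorname{sat}p_s)-J(\bar u)\le\mathbb E\langle\gamma_s,p_s-\bar p\rangle+2\Lambda R\rho^k .
$$
The last term is at most $\delta/2$. By (13), the average of the first term on the right is at most $\delta/2$ when $n=\lceil4R^2V^2/\delta^2\rceil$. Inequality (9) completes the proof. ∎

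For fixed $\varepsilon$, part 1 is quasi-polynomial for every norm cost, including costs that couple the whole trajectory. When $d$ is also fixed, it is polynomial in the horizon, the state dimension and the number of players. Part 2 is quasi-polynomial for fixed $\varepsilon$ whenever $\Lambda R/\delta$ is polynomial in $\nu$, and its strategies satisfy the input constraints exactly.

## 7 Concluding remarks

Linear optimality in partially nested LQG systems has a quantitative counterpart for all norm costs. With norms of dimension $d$, the worst-case relative loss in root-mean-square cost at degree $k$ is of order $(\ln d)/k$, provided $d\ge(2k)^{C_0}$. The plant, the horizon and the information graph do not enter this law. The reason is that Gaussian smoothing acts within each player's information and never increases a convex cost.

For two players, the results separate exact from approximate optimality. The exact optimum can require as many continuous statistics as there are past measurements, while the two estimates of [1] lose only a logarithmic factor.

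Two questions remain open. Theorem 9 limits polynomial strategies but not algorithms, so a polynomial-time scheme for unrestricted $d$ is not excluded. We also do not know whether a continuous recursive statistic, of dimension independent of the horizon, can always achieve a ratio $1+\varepsilon$ in the two-player problem.
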